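# Distributionally Robust Markov Decision Processes with Overlapping Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes whose parameters are random, independent across states and visits, and known only through confidence sets. Xu and Mannor solved this problem in polynomial time when the sets of each state are nested. We allow any number of additional convex confidence sets, given by separation oracles and overlapping arbitrarily.

We give a randomized algorithm whose policy is evaluated against the original sets. Up to an arbitrarily small error, its worst-case reward is at least the optimal value of a relaxed problem, in which the additional sets are enlarged by $\delta$ and their failure probabilities are multiplied by $1+\eta$. With $m$ actions and $N$ successors per state, the running time is $N^{O(m\log(1/\eta)/\delta^2)}$ times a polynomial. It is therefore polynomial for fixed $m,\delta,\eta$. For small tolerances and large $N$, we prove that every algorithm needs $N^{\Omega(m\log(1/\eta)/\delta^2)}$ oracle calls, so the exponent is optimal up to a constant factor. If all the sets contain a nominal parameter, the additional ones with a fixed margin, we obtain an additive approximation scheme for the unrelaxed problem, for fixed $m$ and fixed effective horizon.

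## 1 Introduction

The rewards and transition probabilities of a Markov decision process (MDP) are usually estimated, and a policy tuned to the estimates may do badly on the true system. Robust MDPs [2, 3, 4] protect against every parameter in a given set. Xu and Mannor [1] proposed a less conservative model. Each state has a chain of nested confidence sets, and a policy is judged under the worst distribution that respects the confidence levels. Their main theorem reduces this problem to a robust MDP, which backward induction solves in polynomial time.

Later work enlarged the class of admissible distributions. Yu and Xu [6] allowed moment constraints and confidence sets that are pairwise nested or disjoint. Yang [7] treated Wasserstein balls, and Chen, Yu and Haskell [8] gave a scenario-based format covering both moments and statistical distances. The reduction to a robust MDP over the mean parameters is now understood in considerable generality [9, 10]. It does not give an efficient algorithm when confidence sets overlap, because $M$ overlapping sets can cut the parameter space into $2^M$ cells.

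The same obstacle arises in single-stage optimization. Wiesemann, Kuhn and Sim [5] impose a nesting condition and show that dropping it can make the problem strongly NP-hard. They give conservative approximations for overlapping sets, and relaxations for combining ambiguity sets are also studied in [11]. To our knowledge, no approximation scheme was known for arbitrarily many overlapping convex confidence sets in unbounded dimension.

In this paper we give such a scheme and determine its exponent. We keep the chain of [1], including the support, exactly, and add arbitrary convex sets to it.

- **Algorithm** (Theorems 1 and 3). We compute a policy together with a distribution that certifies its near-optimality. The policy's guarantee holds for the original sets. The certificate satisfies the additional constraints within tolerances $\delta$ and $\eta$, which do not have to shrink with the horizon. The time is polynomial for a fixed number of actions and fixed tolerances. Without additional sets nothing is relaxed, and we recover the polynomial-time result of [1].
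- **No relaxation under a margin** (Corollary 1). If the sets share a nominal parameter with a margin, the certificate can be made exactly admissible. The exponent then depends on the margin, the accuracy and the effective horizon.
- **Optimality** (Theorem 4). In the separation-oracle model, for small tolerances and large $N$, the exponent is optimal jointly in all its parameters. In particular, neither tolerance can be set to zero in polynomial time.

Our search routine adapts an idea of Diakonikolas, Kane and Manurangsi [12] from the learning of halfspaces with a margin: sample a violated constraint, and bound the number of correct samples by a potential. Their running time has the same form as ours with $m=1$. Their lower bound is conditional on Gap-ETH and concerns a fixed approximation ratio. The fact that few convex sets suffice to locate an approximate common point also underlies the Helly theorems without dimension [13]. We combine the routine with the ellipsoid method under approximate separation, as in [14]. Our lower bound is unconditional. It hides points just outside a convex body, in the tradition of [15], and uses a known property of random sign polytopes [16].

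**Motivating example.** A vehicle has several sources of information about its next move. A weather service says that, with probability 90%, the chance of entering a flooded area is small. A traffic service makes a similar statement about congested areas. Two sensors each supply an $\ell_1$ confidence ball around their own estimate of the transition probabilities. These sets intersect, and none contains another. One can force them into a chain by intersecting them, but then their failure probabilities add up, and ten statements at level 90% may yield no guarantee for the intersection. Our formulation uses each statement at its own level.

## 2 Preliminaries and Problem Setup

The MDP has a finite state set $S$, action sets $A_s$ with $|A_s|\le m$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. Each state has a known list of at most $N$ possible successors, where $N\ge2$. The *effective horizon* is $H=\sum_{t=0}^{T-1}\gamma^t$.

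The parameter of state $s$ is $\theta=(p_a,r_a)_{a\in A_s}$, where $p_a$ is a distribution on the successors and $r_a\in[0,1]$ is the reward. Let $\Theta_s$ be the set of all such parameters. Distances are measured in the norm
$$\|\theta\|=\max_a\max\{\|p_a\|_1,|r_a|\}.$$

Each state has two kinds of confidence sets, all of them nonempty compact convex subsets of $\Theta_s$:

- a chain $P_s^1\subseteq\dots\subseteq P_s^n$, with levels $0=\lambda_0\le\lambda_1\le\dots\le\lambda_n=1$;
- arbitrary sets $B_s^1,\dots,B_s^M$, with failure probabilities $\alpha_1,\dots,\alpha_M\in(0,1]$.

The levels and failure probabilities may depend on $s$. The admissible distributions at $s$ are
$$\mathcal C_s=\{\mu:\ \mu(P_s^\ell)\ge\lambda_\ell\ \ \forall\ell,\quad \mu(\theta\notin B_s^i)\le\alpha_i\ \ \forall i\}.$$
We assume that $\mathcal C_s$ is nonempty. The model of [1] is the case $M=0$.

**Definition 1.** For $\delta,\eta\in(0,1/2]$, the *relaxed set* is
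$$\mathcal C_s^{\delta,\eta}=\{\mu:\ \mu(P_s^\ell)\ge\lambda_\ell\ \ \forall\ell,\quad \mu(\operatorname{dist}(\theta,B_s^i)>\delta)\le(1+\eta)\alpha_i\ \ \forall i\}.$$

Let $\mathcal C$ and $\mathcal C^{\delta,\eta}$ be the corresponding sets of product distributions $\bigotimes_s\mu_s$. For a history-dependent randomized policy $\pi$, let $w(\pi,\mu)$ be the expected discounted total reward from the initial state $s^{\rm ini}$. Put
$$V(\mathcal C)=\sup_\pi\inf_{\mu\in\mathcal C}w(\pi,\mu).$$
Since $\mathcal C\subseteq\mathcal C^{\delta,\eta}$, we have $V(\mathcal C^{\delta,\eta})\le V(\mathcal C)$.

**Assumption 1.** Each confidence set is given by a separation oracle and its affine hull. It contains a Euclidean ball of radius $2^{-b}$ relative to that hull, where $b$ is known.

This allows singletons and other sets of low dimension. Time counts oracle calls, random draws and real arithmetic operations, including logarithms. The *size* of an instance is $|S|+m+N+n+M+b+\log(1/\alpha_{\min})$, where $\alpha_{\min}$ is the smallest failure probability, or $1$ if $M=0$. We write
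$$\Gamma=N^{Cm\log(1/\eta)/\delta^2},$$
with $C$ a sufficiently large absolute constant.

We use the ellipsoid method in the following form [17, Section 5.2].

**(E)** Let $K\subset\mathbb R^d$ be a compact convex set, given as in Assumption 1 and lying within distance $R$ of the origin. Let $f$ be convex on $K$, with computable values and subgradients, and with $\max_Kf-\min_Kf\le W$. A point $x\in K$ with $f(x)\le\min_Kf+\zeta$ can be found in time polynomial in $d$, $b$, $\log(2+R)$ and $\log(2+W/\zeta)$.

## 3 Overlapping confidence sets: the finite-horizon case

As in [1], visits at different times are represented by different states.

**Assumption 2.** The states are partitioned into stages $S_1=\{s^{\rm ini}\},S_2,\dots,S_{T+1}$. Transitions lead from each stage to the next. States in $S_{T+1}$ are terminal and have value zero.

For a vector $v$ indexed by states, define $Q^v_a(\theta)=r_a+\gamma\sum_{s'}p_a(s')v(s')$. Our policy is built by backward induction from the following objects.

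**Definition 2.** A *$\xi$-certificate* at $s$ for $v$ consists of a number $z\ge0$, a randomized action $\pi_s$ and a finitely supported $\hat\mu_s\in\mathcal C_s^{\delta,\eta}$ such that
$$\inf_{\mu\in\mathcal C_s}\sum_a\pi_s(a)\,\mathbb E_\mu Q^v_a\ge z,\qquad \max_a\mathbb E_{\hat\mu_s}Q^v_a\le z+\xi. \tag{1}$$

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\beta\in(0,1)$. A randomized algorithm computes a Markov policy $\hat\pi$, a number $\hat v$ and a product $\hat\mu\in\mathcal C^{\delta,\eta}$ of finitely supported distributions such that, with probability at least $1-\beta$,*
$$\sup_\pi w(\pi,\hat\mu)-\varepsilon\ \le\ \hat v\ \le\ \inf_{\mu\in\mathcal C}w(\hat\pi,\mu). \tag{2}$$
*In particular, $\hat\pi$ earns at least $V(\mathcal C^{\delta,\eta})-\varepsilon$ under every distribution in $\mathcal C$. The running time is $\Gamma\cdot\operatorname{poly}(\text{size},\log(1/\varepsilon),\log(1/\beta))$. If $M=0$, the algorithm is deterministic and the factor $\Gamma$ is absent.*

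The computational work is done one state at a time.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $0\le Q_a^v\le H$ on $\Theta_s$ for all $a$. For $\xi,\beta\in(0,1)$, a $\xi$-certificate at $s$ can be computed with probability at least $1-\beta$ in time $\Gamma\cdot\operatorname{poly}(\text{size},\log(H/\xi),\log(1/\beta))$. If $M=0$, the algorithm is deterministic and the factor $\Gamma$ is absent.*

The relaxation can be removed when the confidence sets agree on a nominal parameter.

**Corollary 1.** *In the setting of Theorem 1, let $\rho\in(0,1]$. Suppose that each state has a known point $\theta_s^0\in P_s^1$ such that every $B_s^i$ has the form $\{\theta\in\Theta_s:g_s^i(\theta)\le0\}$, where $g_s^i$ is convex and $1$-Lipschitz and $g_s^i(\theta_s^0)\le-\rho$. Then (2) can be achieved with $\hat\mu\in\mathcal C$. Thus $(\hat\pi,\hat\mu)$ is an $\varepsilon$-saddle point of the original problem. The running time is*
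$$N^{O(mH^4\log(2H/\varepsilon)/(\rho\varepsilon)^2)}\cdot\operatorname{poly}(\text{size},\log(1/\beta)).$$

### 3.1 Proof of Theorem 2

We attach a price to each additional constraint. Lemma 1 approximately solves the resulting nonconvex minimization over one set of the chain. Lemma 2 searches over the prices. A bisection on $z$ then produces the certificate. We drop the indices $s$ and $v$, and set $\kappa=\eta/4$.

For any point $\theta$ that the algorithm considers, use (E) to compute, for each $i$, a number between $\operatorname{dist}(\theta,B^i)$ and $\operatorname{dist}(\theta,B^i)+\delta/2$. Let $I(\theta)$ be the set of indices for which this number exceeds $\delta$. Then
$$\operatorname{dist}(\theta,B^i)>\delta\ \Longrightarrow\ i\in I(\theta)\ \Longrightarrow\ \operatorname{dist}(\theta,B^i)>\delta/2. \tag{3}$$
For prices $y\in\mathbb R_+^M$, put
$$Y(\theta)=\sum_{i:\,\theta\notin B^i}y_i,\qquad \tilde Y(\theta)=\sum_{i\in I(\theta)}y_i.$$

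**Lemma 1.** *Let $P$ be a set of the chain and let $\zeta\in(0,1)$. Let $f:\Theta\to[0,H]$ be continuous and convex, with computable values and subgradients. In time $\Gamma\cdot\operatorname{poly}(\text{size},\log(H/\zeta),\log(1/\beta))$ one can find $\hat\theta\in P$ such that, with probability at least $1-\beta$,*
$$f(\hat\theta)+\frac{\tilde Y(\hat\theta)}{(1+\kappa)^2}\le\min_P(f+Y)+\zeta. \tag{4}$$

*Proof.* If $M=0$, this is (E), so assume $M\ge1$. The function $f+Y$ is lower semicontinuous. Fix a minimizer $\theta^*\in P$, and put $f^*=f(\theta^*)$ and $Y^*=Y(\theta^*)$.

*The potential.* Define
$$R(\theta)=\sum_a\Big[\frac{r_a^2}{2}+2\sum_{s'}\Big(p_a(s')+\frac1N\Big)\ln\big(1+Np_a(s')\big)\Big].$$
On $\Theta$ we have $0\le R\le D:=m(4\ln(N+1)+1/2)$. Since $\sum_{s'}(p_a(s')+1/N)\le2$, the Cauchy–Schwarz inequality gives, for any vector $h$,
$$2\sum_{s'}\frac{h(s')^2}{p_a(s')+1/N}\ge\|h\|_1^2.$$
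Applying this to the Hessian shows that $R$ is $1$-strongly convex with respect to $\|\cdot\|$.

For a target $z$ and a list $J$ of indices, let
$$\Phi_J(\theta)=R(\theta)+\frac{2(D+1)}{\zeta}\,(f(\theta)-z)^++\sum_{i\in J}\operatorname{dist}(\theta,B^i),\qquad \phi_J=\min_P\Phi_J.$$
We can minimize $\Phi_J$ to accuracy $\delta^2/32$ by applying (E) on $P\times\prod_{i\in J}B^i$, with each distance replaced by $\|\theta-\theta^i\|$ for a variable $\theta^i\in B^i$.

Let $\theta$ be such an approximate minimizer, and let $i\in I(\theta)$. We claim that appending $i$ to $J$ gives
$$\phi_{J,i}\ge\phi_J+\delta^2/32. \tag{5}$$
Let $\theta_J$ be the exact minimizer. Strong convexity gives
$$\Phi_J(\theta')\ge\phi_J+\tfrac12\|\theta'-\theta_J\|^2\qquad\text{for all }\theta'\in P.$$
Hence $\|\theta-\theta_J\|\le\delta/4$, and (3) gives $\operatorname{dist}(\theta_J,B^i)>\delta/4$. For $\theta'\in P$ at distance $x$ from $\theta_J$, it follows that
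$$\Phi_{J,i}(\theta')\ge\phi_J+x^2/2+(\delta/4-x)^+\ge\phi_J+\delta^2/32.$$
This proves (5).

*One run.* Let $K=\lfloor32D/\delta^2\rfloor$. A run with target $z$ starts from the empty list and repeats the following step at most $K+1$ times. Compute an approximate minimizer $\theta$ of $\Phi_J$ and record it. If $\tilde Y(\theta)=0$, stop. Otherwise draw $i\in I(\theta)$ with probability $y_i/\tilde Y(\theta)$ and append it to $J$.

Suppose that $z\ge f^*$. Call an index $i$ *correct* if $\theta^*\in B^i$. While all indices in $J$ are correct, we have
$$0\le\phi_J\le R(\theta^*)\le D.$$
This has two consequences. First, the recorded point has $\Phi_J(\theta)\le D+1$, so $f(\theta)\le z+\zeta/2$. Second, by (5), at most $K$ correct indices can be appended in succession.

If $\tilde Y(\theta)>(1+\kappa)Y^*$, the next index is correct with probability at least
$$1-\frac{Y^*}{\tilde Y(\theta)}>\frac{\kappa}{1+\kappa}.$$
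After $K$ correct draws this case cannot occur again, since a further correct index would then exist. So, with probability at least $(1+1/\kappa)^{-K}$, the run records a point with
$$f(\theta)\le z+\zeta/2,\qquad \tilde Y(\theta)\le(1+\kappa)Y^*. \tag{6}$$

*Finding the target.* Consider the grid consisting of $0$ and the numbers $y_i(1+\kappa)^j$, for $1\le i\le M$ and $0\le j\le\lceil\log_{1+\kappa}M\rceil$. If $Y^*>0$, its largest term $y_i$ satisfies $y_i\le Y^*\le My_i$. So the grid always contains a value $\bar Y$ with $Y^*\le\bar Y\le(1+\kappa)Y^*$.

For every grid value $\bar Y$, bisect on $z\in[0,H]$, testing $z=H$ first and stopping at width $\zeta/2$. To test $z$, perform $\lceil(1+1/\kappa)^K\ln(1/\beta')\rceil$ independent runs. Accept $z$, and make it the upper endpoint, if some recorded point has $f\le z+\zeta/2$ and $\tilde Y\le(1+\kappa)\bar Y$. Otherwise make it the lower endpoint. Here $\beta'$ is $\beta$ divided by the number of tests.

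By (6), with probability at least $1-\beta$, the bisection for the suitable $\bar Y$ accepts every tested $z\ge f^*$. Its lower endpoint then never exceeds $f^*$, so it accepts some $z\le f^*+\zeta/2$. Some recorded point therefore has
$$f\le f^*+\zeta,\qquad \tilde Y\le(1+\kappa)^2Y^*.$$
Return the recorded point that minimizes the left side of (4).

Finally, $(1+4/\eta)^K=N^{O(m\log(1/\eta)/\delta^2)}$, and a bound of this form absorbs all factors polynomial in $1/\delta$ and $1/\eta$. ∎

**Lemma 2.** *Let $\Sigma$ be the probability simplex in $\mathbb R^d$, and let $0<\zeta<1\le W$. Suppose that a procedure, given $y\in\Sigma$, either halts or returns $F\in[-W,W]^d$ with $\langle y,F\rangle\le\zeta$. With $\operatorname{poly}(d,\log(2W/\zeta))$ calls and operations, one can either make it halt or find a convex combination of returned vectors whose coordinates are all at most $3\zeta$.*

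*Proof.* If a returned vector has all coordinates equal, it is itself the required combination. Otherwise run the central-cut ellipsoid method in the affine hull of $\Sigma$. When the center is outside $\Sigma$, cut with a violated facet. When it is inside, call the procedure and cut with the returned vector. The ellipsoid always contains
$$\Sigma'=\{y\in\Sigma:\langle y,F\rangle>\zeta\text{ for every returned }F\}.$$

Suppose that some $y^*\in\Sigma$ has $\langle y^*,F\rangle>2\zeta$ for every returned $F$. Then $\Sigma'$ contains $(1-\sigma)y^*+\sigma\Sigma$, where $\sigma=\zeta/(W+2\zeta)$. After polynomially many steps the ellipsoid has smaller volume than this set, so no such $y^*$ exists.

By the minimax theorem, some convex combination of the returned vectors has all coordinates at most $2\zeta$. Using (E), we find one with all coordinates at most $3\zeta$. ∎

*Completing the proof of Theorem 2.* Put $\zeta=\min\{\xi/6,\ \kappa\alpha_{\min}/3\}$ and $\omega_\ell=\lambda_\ell-\lambda_{\ell-1}$. We make polynomially many calls to Lemma 1. We choose their failure probabilities to sum to at most $\beta$, and assume that all of them succeed.

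Fix $z\in[0,H]$. Apply Lemma 2 to the simplex of pairs $(x,y)\in\mathbb R_+^{A_s}\times\mathbb R_+^M$, with the following procedure. Given $(x,y)$, set $f=\sum_ax_aQ_a$, and use Lemma 1 to find $\theta_\ell\in P^\ell$ for each $\ell$. Let $\nu$ put mass $\omega_\ell$ on $\theta_\ell$, and define
$$F_a=\mathbb E_\nu Q_a-z,\qquad F_i=\frac{\nu(i\in I(\theta))}{(1+\kappa)^2}-\alpha_i.$$
Halt if $\langle(x,y),F\rangle>\zeta$, and otherwise return $F$.

*Suppose the procedure halts.* The numbers $h_\ell=\min_{P^\ell}(f+Y)$ are nonincreasing in $\ell$. For every $\mu\in\mathcal C_s$, the chain constraints give
$$\mathbb E_\mu(f+Y)\ge h_n+\sum_{\ell<n}(h_\ell-h_{\ell+1})\mu(P^\ell)\ge\sum_\ell\omega_\ell h_\ell.$$
The additional constraints give $\mathbb E_\mu Y\le\sum_iy_i\alpha_i$. Together with (4), these yield
$$\mathbb E_\mu f\ \ge\ \sum_\ell\omega_\ell h_\ell-\sum_iy_i\alpha_i\ \ge\ \langle(x,y),F\rangle+z\|x\|_1-\zeta\ >\ z\|x\|_1.$$
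Since $\mathcal C_s$ is nonempty, $x\ne0$. The action $\pi_s=x/\|x\|_1$ thus satisfies the first inequality of (1). The strict inequality also shows that halting is impossible at $z=H$.

*Suppose it does not halt.* Mix the distributions $\nu$ with the weights from Lemma 2, and call the result $\hat\mu_s$. Each $\nu$ satisfies the chain constraints, so $\hat\mu_s$ does too. For every action, $\mathbb E_{\hat\mu_s}Q_a\le z+3\zeta\le z+\xi/2$. By (3),
$$\hat\mu_s(\operatorname{dist}(\theta,B^i)>\delta)\le(1+\kappa)^2(\alpha_i+3\zeta)\le(1+\kappa)^3\alpha_i\le(1+\eta)\alpha_i.$$
Hence $\hat\mu_s\in\mathcal C_s^{\delta,\eta}$.

Now bisect on $z$, keeping an action for the lower endpoint and a distribution for the upper endpoint. Initially, any action serves for $z=0$, and the test at $z=H$ supplies a distribution. When the interval has length at most $\xi/2$, its lower endpoint, the action and the distribution form a $\xi$-certificate. ∎

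### 3.2 Proofs of Theorem 1 and Corollary 1

We use a standard verification argument.

**Lemma 3.** *Let $v$ vanish on terminal states.*

*(a) Suppose that a Markov policy $\pi$ satisfies $\sum_a\pi_s(a)\mathbb E_\mu Q_a^v\ge v(s)$ for all nonterminal $s$ and all $\mu\in\mathcal C_s$. Then $w(\pi,\mu)\ge v(s^{\rm ini})$ for all $\mu\in\mathcal C$.*

*(b) Suppose that $\max_a\mathbb E_{\mu_s}Q_a^v\le v(s)+e$ for all nonterminal $s$. Then $w(\pi,\bigotimes_s\mu_s)\le v(s^{\rm ini})+He$ for every policy $\pi$.*

*Proof.* The parameter used at time $t$ is independent of the history and of the action chosen. Given a history ending in $s$ and the action $a$, the reward plus $\gamma v(s_{t+1})$ therefore has expectation $\mathbb E_{\mu_s}Q_a^v$. Multiply the assumed inequalities by $\gamma^{t-1}$, take expectations, and sum over $t$. The terms involving $v$ telescope. ∎

*Proof of Theorem 1.* Work backward through the stages. At each state apply Theorem 2 with $\xi=\varepsilon/H$ and failure probability $\beta/|S|$, and let $v(s)$ be the number $z$ in the certificate.

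The first inequality of (1) shows inductively that $0\le v(s)\le\sum_{j=0}^{T-t}\gamma^j$ on $S_t$. So the hypothesis $0\le Q_a^v\le H$ holds at every call. Take $\hat\pi=(\pi_s)_s$, $\hat\mu=\bigotimes_s\hat\mu_s$ and $\hat v=v(s^{\rm ini})$. The two parts of Lemma 3 give (2). Since $H\le T\le|S|$, the running time is as stated. ∎

*Proof of Corollary 1.* Run the algorithm with accuracy $\varepsilon/2$, with $\eta=\varepsilon/(4H^2)$ and with $\delta=\rho\eta$. Define $\tilde\mu_s$ as follows. With probability $\eta/(1+\eta)$ output $\theta_s^0$. Otherwise draw $\theta$ from $\hat\mu_s$ and output $(1-\eta)\theta+\eta\theta_s^0$.

The chain constraints are preserved, because every $P_s^\ell$ is convex and contains $\theta_s^0$. If $\operatorname{dist}(\theta,B_s^i)\le\delta$, then
$$g_s^i\big((1-\eta)\theta+\eta\theta_s^0\big)\le\delta-\eta\rho=0.$$
Hence $\tilde\mu_s(\theta\notin B_s^i)\le\alpha_i$, and $\tilde\mu_s\in\mathcal C_s$.

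The mean of $\tilde\mu_s$ is a convex combination of the mean of $\hat\mu_s$ and $\theta_s^0$, with weight at most $2\eta$ on $\theta_s^0$. Each $Q_a^v$ is affine with values in $[0,H]$, so its expectation rises by at most $2\eta H$. The bound from Lemma 3(b) rises by at most $2\eta H^2=\varepsilon/2$. Return $\bigotimes_s\tilde\mu_s$ in place of $\hat\mu$. ∎

**Remark.** Three variants of Theorem 1 follow from the same proof.

1. *Action-wise sets.* Suppose that each $P_s^\ell$ is a product over actions and each $B_s^i$ restricts only one action, with Assumption 1 holding for the factors. The minimization of $f+Y$ then splits over actions, and $m$ disappears from the exponent.
2. *Nonconvex sets.* Suppose that each $B_s^i$ is a union of at most $u$ convex sets satisfying Assumption 1. After drawing $i$ in Lemma 1, append one of its pieces uniformly at random. A draw is correct with probability at least $\kappa/(u(1+\kappa))$, so $\log(1/\eta)$ becomes $\log(u/\eta)$. This covers an upper bound on the probability of an open polyhedron with $u$ facets.
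3. *Moments.* Constraints $\mathbb E_\mu g_j\le c_j$ can be added, where $c_j\in[0,1]$ and $g_j:\Theta_s\to[0,1]$ is continuous and convex with computable values and subgradients. Give each constraint a price, add the priced function to $f$, and use the coordinate $F_j=\mathbb E_\nu g_j-c_j$. The policy's guarantee then holds over the smaller set, provided it is nonempty, and the certificate violates these constraints by at most $\varepsilon$.

## 4 Overlapping confidence sets: the discounted infinite-horizon case

Let $T=\infty$ and $\gamma<1$, so that $H=1/(1-\gamma)$. Parameters are drawn independently at each visit. Following [1], we distinguish a *non-stationary* model, in which the distribution at a state may change with time, from a *stationary* model, in which it may not. One pair $(\hat\pi,\hat\mu)$ serves for both.

**Theorem 3.** *Let Assumption 1 hold. The conclusions of Theorem 1, and those of Corollary 1 under its additional hypothesis, hold in both models. The policy $\hat\pi$ and the distribution $\hat\mu$ are stationary. The running times acquire a factor polynomial in $H$.*

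*Proof.* Lemma 3 remains valid, because $\gamma^tv(s_{t+1})\to0$. Its part (a) allows the distributions to change with time. Put $\xi=\varepsilon/(7H^2)$ and $J=\lceil H\ln(1/\xi)\rceil$, so that $\gamma^J\le\xi$.

*The policy.* Start with $v^0=0$, and store an arbitrary action at each state. For $j=0,\dots,J-1$ and each $s$, compute a $\xi$-certificate $(z,\pi_s,\mu_s^j)$ for $v^j$, with failure probability $\beta/(J|S|)$. Set $v^{j+1}(s)=\max\{v^j(s),z\}$. If the value increases, replace the stored action by $\pi_s$.

The vectors $v^j$ are nondecreasing and lie in $[0,H]^S$, so Theorem 2 applies at every step. Since $Q_a^v$ is monotone in $v$, the stored actions always satisfy the hypothesis of Lemma 3(a) for the current vector. The final stationary policy $\hat\pi$ therefore guarantees $\hat v=v^J(s^{\rm ini})$.

*The certificate.* Let $U_s\subseteq\mathcal C_s^{\delta,\eta}$ be the convex hull of $\mu_s^0,\dots,\mu_s^{J-1}$, and define
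$$(\mathcal Lv)(s)=\min_{\mu\in U_s}\max_a\mathbb E_\mu Q_a^v.$$
This is a monotone $\gamma$-contraction in the maximum norm. Let $\bar v\in[0,H]^S$ be its fixed point. By (1), $v^{j+1}\ge\mathcal Lv^j-\xi$. Hence
$$v^J\ge\bar v-\gamma^JH-\xi H\ge\bar v-2\xi H.$$

Using (E) on the mixing weights, we can evaluate $\mathcal L$ to accuracy $\xi$. After $J$ such evaluations starting from zero, we have a vector $u$ with $\|u-\bar v\|_\infty\le2\xi H$. Choose $\hat\mu_s\in U_s$ attaining $(\mathcal Lu)(s)$ to within $\xi$. Then
$$\max_a\mathbb E_{\hat\mu_s}Q_a^{\bar v}\le\bar v(s)+5\xi H.$$
Lemma 3(b) gives
$$\sup_\pi w(\pi,\hat\mu)\le\bar v(s^{\rm ini})+5\xi H^2\le\hat v+7\xi H^2=\hat v+\varepsilon.$$
The proof of Corollary 1 applies with $\bar v$ in place of $v$. ∎

## 5 A matching lower bound

We now show that the factor $\Gamma$ is necessary, even with two stages and constant accuracy.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $0<\delta\le1/2400$, $0<\eta\le1/20$ and $N\ge(\log_2(1/\eta)/\delta)^6$. There is a family of instances satisfying Assumptions 1 and 2, with $T=2$, $n=1$ and size polynomial in $m,N,1/\eta$, such that the following holds. Any randomized algorithm that, on each instance and with probability at least $2/3$, returns a policy with*
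$$\inf_{\mu\in\mathcal C}w(\hat\pi,\mu)\ge V(\mathcal C^{\delta,\eta})-1/10 \tag{7}$$
*makes at least $N^{cm\log(1/\eta)/\delta^2}$ oracle calls in the worst case.*

An algorithm that works with a smaller tolerance also satisfies (7). Taking $\eta=1/N$ with $m$ and $\delta$ fixed shows that exact failure probabilities require $N^{\Omega(\log N)}$ calls. Taking $\delta$ of order $N^{-1/6}$ with $m$ and $\eta$ fixed shows that exact confidence sets require $\exp(\Omega(N^{1/3}))$ calls. Both bounds hold on instances of size polynomial in $N$.

The proof maps the transition probabilities onto a large cube and hides a few of its vertices in the support set. The first step is a special case of known results on random sign polytopes [16]. We include a short proof.

**Lemma 4.** *Let $G,h\ge1$ be integers, let $d_0=Gh^2$, and let $N'>11^Gd_0\ln(1+8h)$. There are vectors $z_1,\dots,z_{N'}\in\{\pm1\}^{d_0}$ whose convex hull contains $[-\frac1{4h},\frac1{4h}]^{d_0}$.*

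*Proof.* Fix $x$ with $\|x\|_1=1$, and split it into $G$ blocks $x^g$ of length $h^2$. Let $z$ be a uniform sign vector. The variable $Z=\langle z^g,x^g\rangle$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality,
$$\Pr\big(Z\ge\|x^g\|_2/2\big)\ge3/32>1/11.$$
The blocks are independent and $\|x^g\|_2\ge\|x^g\|_1/h$. So $\langle z,x\rangle\ge1/(2h)$ with probability at least $11^{-G}$.

The $\ell_1$ unit sphere has a $1/(4h)$-net of size at most $(1+8h)^{d_0}$. Draw $N'$ independent sign vectors. Since $(1+8h)^{d_0}\exp(-N'11^{-G})<1$, some outcome has $\max_j\langle z_j,x\rangle\ge1/(2h)$ at every point of the net. For this outcome, $\max_j\langle z_j,x\rangle\ge\|x\|_1/(4h)$ for all $x$. The right side is the support function of the cube. ∎

### 5.1 Proof of Theorem 4

*Parameters.* Set
$$h=\Big\lfloor\frac1{400\delta}\Big\rfloor,\quad k=\Big\lfloor\log_2\frac1{10\eta}\Big\rfloor,\quad G=\Big\lfloor\frac{\ln N}8\Big\rfloor,\quad N'=\Big\lfloor\frac Nk\Big\rfloor,\quad d_0=Gh^2.$$
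Then $h\ge6$ and $k,G\ge1$. We have $11^G\le N^{0.3}$ and $kh^3\le N^{1/2}/400^3$. Therefore
$$k\cdot11^Gd_0\ln(1+8h)\le N^{0.8}(\ln N)/400^3<N/2\le kN',$$
and Lemma 4 applies. Put $L=md_0\ge32$ and $d=Lk$. Note that
$$d=\Omega\big(m\log N\log(1/\eta)/\delta^2\big). \tag{8}$$

Let $\mathcal K=\{c_t:t\in\mathbb Z_q\}\subseteq\{\pm1\}^k$ be a maximal set of words with pairwise Hamming distances greater than $k/100$. The binary entropy of $1/100$, in natural units, is less than $1/16$. The Gilbert–Varshamov bound therefore gives
$$2^ke^{-k/16}\le q\le2^k\le\frac1{10\eta}. \tag{9}$$
In particular, $q\ge2$.

*The MDP.* Let $\gamma=1$. The initial state has known parameters and two actions. One earns $1/2$ and leads to a state with no further reward. The other earns $0$ and leads to a state $s$. State $s$ has $m$ actions and $kN'$ terminal successors, labeled $(j,\omega)\in[k]\times[N']$.

For each of the $L$ *slots* $u=(a,i)\in[m]\times[d_0]$, define $x_u(\theta)\in\mathbb R^k$ by
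$$x_u(\theta)_j=4hk\sum_\omega p_a(j,\omega)\,z_\omega(i).$$
Write $x(\theta)=(x_u(\theta))_u\in\mathbb R^d$. This map has two properties.

- Every $X\in[-1,1]^d$ equals $x(\theta)$ for some transition probabilities $p^X$. To see this, give each group $j$ mass $1/k$ under each action, and apply Lemma 4 within the group.
- We have $\|x_u(\theta)-x_u(\theta')\|_1\le4hk\|\theta-\theta'\|$. This is at most $k/100$ when $\|\theta-\theta'\|\le\delta$.

The additional confidence sets at $s$ are
$$B^{u,t}=\{\theta\in\Theta_s:x_u(\theta)=c_t\},$$
one for each slot $u$ and each $t\in\mathbb Z_q$. Each has failure probability $1-1/q$.

The instances differ only in the support set at $s$. The *null instance* has support
$$P_0=\{\theta\in\Theta_s:\ \text{all }r_a\text{ equal a common }r,\ \ \|x(\theta)\|_1\le d(1+r)/2\}.$$
For $\sigma\in\mathbb Z_q^L$ and $t\in\mathbb Z_q$, let $X^{\sigma,t}=(c_{\sigma_u+t})_u$. The *planted instance* $\sigma$ has support
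$$P_\sigma=\operatorname{conv}\big(P_0\cup\{(p^{X^{\sigma,t}},0):t\in\mathbb Z_q\}\big),$$
where $(p,r)$ denotes the parameter with transitions $p$ and all rewards equal to $r$.

For fixed $\sigma$, the $q$ vectors $X^{\sigma,t}$ take every codeword exactly once in each slot. So the uniform distribution on the points $(p^{X^{\sigma,t}},1)\in P_0$ is admissible in every instance.

All the supports have the same affine hull. Indeed, if $p^0$ denotes transitions with $x=0$, then
$$(p^X,0)=(p^X,1)+(p^0,0)-(p^0,1),$$
and the three points on the right lie in $P_0$. The polytopes $P_0$ and $B^{u,t}$ are defined by linear constraints with integer coefficients of magnitude polynomial in $m,N$. They therefore contain relative balls of radius $2^{-\operatorname{poly}(m,N)}$, by the standard bounds for rational polyhedra [18, Chapter 6]. Thus Assumption 1 holds with the same data for all instances, and the size is polynomial in $m,N,1/\eta$.

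*A good policy identifies the type of instance.* Consider the null instance and any $\mu\in\mathcal C_s^{\delta,\eta}$. For a fixed slot $u$, each event $\{\operatorname{dist}(\theta,B^{u,t})\le\delta\}$ has probability at least $1/q-\eta$. On this event, $\|x_u-c_t\|_1\le k/100$. Distinct codewords have $\ell_1$ distance greater than $2k/100$, so the $q$ events are disjoint. By (9),
$$\mathbb E_\mu\|x_u\|_1\ge(1-q\eta)\cdot0.99k\ge0.891k.$$
Summing over slots and using the definition of $P_0$ gives $\mathbb E_\mu r\ge0.782$. Hence $V(\mathcal C^{\delta,\eta})\ge3/4$.

Let $\tau$ be the probability that $\hat\pi$ moves to $s$. Its reward is at most $(1+\tau)/2$, so in the null instance (7) forces $\tau\ge0.3$.

In a planted instance, the uniform distribution on the $q$ added points is admissible and has reward zero. The worst-case reward of $\hat\pi$ is thus at most $(1-\tau)/2$, while $V(\mathcal C^{\delta,\eta})\ge1/2$. Here (7) forces $\tau\le0.2$.

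*Identifying the type requires many calls.* Define the oracle for $P_0$ as follows. If a query violates a constraint of $\Theta_s$ or the equality of the rewards, return that constraint. For any other query outside $P_0$, return the inequality
$$\langle e,x(\theta)\rangle\le d(1+r)/2, \tag{10}$$
where $e\in\{\pm1\}^d$ is a sign vector of $x$ at the query. The oracle for $P_\sigma$ gives the same answer whenever that answer is valid for $P_\sigma$, and any correct answer otherwise. The answers can differ only if an added point violates (10), that is, if $\langle e,X^{\sigma,t}\rangle>d/2$ for some $t$.

Choose $\sigma$ uniformly. Each $X^{\sigma,t}$ is then uniform on $\mathcal K^L$. By (9), its density with respect to the uniform distribution on $\{\pm1\}^d$ is at most $(2^k/q)^L\le e^{d/16}$. By Hoeffding's inequality and a union bound over $t$, a fixed query receives different answers with probability at most
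$$q\,e^{d/16}e^{-d/8}\le e^{-d/32}.$$
The last step uses $q\le e^k$ and $L\ge32$.

Suppose the algorithm makes at most $Z$ calls. Run it with the same random choices on the null instance and on the random planted instance. Its queries in the null run are independent of $\sigma$, so the two runs differ with probability at most $Ze^{-d/32}$.

The event $\tau\ge0.3$ has probability at least $2/3$ in the null run and at most $1/3$ in the planted run. Hence $Z\ge e^{d/32}/3$. Together with (8) and $d\ge72$, this proves the theorem. ∎

## 6 Concluding remarks

We have shown that nesting is not needed for polynomial-time planning with confidence sets, provided the number of actions is fixed and the overlapping constraints are compared within fixed tolerances. In the range of Theorem 4, the logarithm of the optimal number of oracle calls is $\Theta(m\log N\log(1/\eta)/\delta^2)$.

The results have limits. They retain the independence of parameters across states and visits. The algorithm works in real arithmetic, and its exponent is large for small $\delta$. Without a condition such as that of Corollary 1, the relaxed value can be far below the original one, although the computed policy's guarantee remains valid for the original sets.

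Two questions remain open. The first is whether the lower bound has a counterpart, under a standard complexity assumption, for explicitly listed polytopes. The second is the optimal exponent under the margin condition of Corollary 1.
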